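# Unimodal p-facility location problems on the line solvable in optimal output-sensitive time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hsu, Lowe and Tamir solved the $p$-facility location problem with $n$ points on the line and unimodal service costs in $O(pn^2)$ time. Assuming constant-time access to each cost and a finite optimum, we solve it in $O(\sum_t g_t^2)$ time, where the $g_t$ are the gaps, counted in sites, into which an optimal set of facilities divides the line. This bound is always $O(n^2)$, and it is $O(n^2/p)$ when the gaps are $O(n/p)$. We prove a matching lower bound for every possible optimal set, even for randomized algorithms. For piecewise linear costs given by $m$ pieces, a variant takes $O(m\log^3 n)$ time for every $p$.

*Keywords:* Facility location; Dynamic programming; Monge property; Output-sensitive algorithms

## 1. Introduction

We study the problem of opening at most $p$ facilities among $n$ points of a line so as to minimize fixed costs plus service costs. The service costs are unimodal: they do not decrease as the facility moves away from the customer in either direction. Hsu, Lowe and Tamir [9] gave an $O(pn^2)$ algorithm for this model. Later work [11] brought the effort down to essentially that of reading the $n^2$ service costs.

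We show that reading all the costs is often unnecessary. Our deterministic algorithm takes time proportional to the sum of the squared gaps between the optimal facilities, and it needs no advance knowledge of these gaps. For evenly spread facilities this is $O(n^2/p)$, a factor $p^2$ below the bound of [9] and a factor $p$ below the size of the cost matrix. We also prove that no better bound holds for any placement of the optimal facilities. In particular, the worst case is necessarily quadratic. We then treat two special cases. Sparse instances are solved in time linear in the number of finite costs. Piecewise linear instances are solved in near-linear time, which improves the bound of Chen and Xu [5] when $p$ is more than logarithmic.

Like Chi and Lian [6], we find a Lagrangian price for the facilities by merging adjacent segments of the line. The new ingredients are a record of a segment that involves only sites near its two ends, and a merging order whose total cost can be charged to the unknown optimal gaps.

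## 2. The model

Let $v_1<\dots<v_n$ be points of the real line, each of them both a customer and a potential site, and let $1\le p\le n$. Opening site $j$ costs $f_j\ge0$. Serving customer $i$ from site $j$ costs $c_{ij}\in[0,\infty]$, where

$$c_{i1}\ge\dots\ge c_{i,i-1}\ge c_{ii}\le c_{i,i+1}\le\dots\le c_{in}.\tag{1}$$

The problem is to find a nonempty set $S$ of at most $p$ sites that minimizes

$$\sum_{j\in S}f_j+\sum_{i=1}^n\min_{j\in S}c_{ij}.$$

We assume that the minimum is finite. Subtracting $c_{ii}$ from each entry of row $i$ as it is read, we may take $c_{ii}=0$. Reading or evaluating one cost takes constant time, as does an arithmetic operation or a comparison. One application, described in [9], is economic lot-sizing with period-dependent backlogging costs and at most $p$ setups. There the costs are given by a formula, so the matrix need never be written down.

For $S=\{j_1<\dots<j_k\}$ put $j_0=0$ and $j_{k+1}=n+1$. The *gaps* of $S$ are the intervals $[j_t,j_{t+1}]$, of sizes $g_t=j_{t+1}-j_t$. Define

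$$G(S)=\sum_{t=0}^k g_t^2,\qquad G=\min\{G(S):S\text{ is optimal}\}.$$

We will solve the problem in $O(G)$ time. Note that $n+1\le G(S)\le(n+1)\max_t g_t$.

The earlier bounds are as follows. Hassin and Tamir [8] obtained $O(n^2)$ when the service costs are monotone functions of distance, and the $O(pn^2)$ bound of [9] covers all of (1). Without fixed costs, the model is the Chamberlin–Courant election problem for single-peaked preferences. Sornat, Vassilevska Williams and Xu [11] solve that problem, for $n$ voters and $n$ candidates, in $O(n^2\log n)$ time, or $O(n^2)$ time with radix sorting. They read the whole matrix on every instance. The bound of Chen and Xu [5] for piecewise linear costs is stated in Section 4.

The problem reduces to finding a shortest path with a bounded number of arcs in a graph with the Monge property. The method of putting a price on each arc goes back to [2, 3] and was developed in [10, 13]. Chi and Lian [6] recently solved the path problem in $O(n\log n)$ time, given constant-time access to the arc lengths. In our model an arc length is a sum of up to $n$ costs. The main difficulty is therefore to avoid examining too many long arcs without knowing where the optimal solution uses them.

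## 3. The algorithm

Put $N=n+1$, $f_N=0$ and $c_{i0}=c_{iN}=\infty$, and then replace every infinite cost by a large number $M$. Let $\eta>0$ be small. On the nodes $0,\dots,N$, give each arc $(j,k)$, $j<k$, the length

$$w(j,k)=f_k+\sum_{j<i<k}\min\{c_{ij},c_{ik}\}+\eta(k-j)^2 .$$

By (1), each customer is best served by one of the two open sites next to it. Hence the $0$–$N$ path with interior nodes $S$ has length equal to the cost of $S$ plus $\eta G(S)$. Fix a shortest $0$–$N$ path $P^*$ with at most $p+1$ arcs. For large $M$ and small $\eta$, its interior nodes form an optimal set $S$ with $G(S)=G$. In the analysis of the algorithm, $j_t$ and $g_t$ refer to this set.

The numbers $M$ and $\eta$ need not be computed. We store quantities as $x_1M+x_2+x_3\eta$ and compare them lexicographically. Any finite computation of this kind agrees with the computation for suitable real $M$ and $\eta$.

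For $a\le a'<b'\le b$ we have the Monge inequality

$$w(a,b')+w(a',b)\le w(a,b)+w(a',b'),\quad\text{strictly if }a<a'\text{ and }b'<b.\tag{2}$$

Indeed, the weak inequality for the sums of minima is Lemma 1 of [9], the fixed costs cancel, and the last terms contribute a slack of $2\eta(a'-a)(b-b')$.

We begin with two computational tools. The first is a local form of the preprocessing in [11, Lemma 6].

**Lemma 1.** *All lengths $w(j,k)$, $a\le j<k\le b$, can be tabulated in $O((b-a)^2)$ time.*

**Proof.** For $a\le j<i<b$, let $\kappa(i,j)$ be the least $k\in(i,b]$ with $c_{ik}\ge c_{ij}$, if there is one. For fixed $i$, all these indices are found in $O(b-a)$ time by merging the two monotone parts of row $i$. For fixed $j$, add each $c_{ij}$ to a bucket numbered $\kappa(i,j)$. The total of the buckets up to $k$ is the sum of $c_{ij}$ over the customers $j<i<k$ with $c_{ij}\le c_{ik}$. The customers with $c_{ik}<c_{ij}$ are handled symmetrically. □

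The second is a standard form of matrix searching. A matrix $B$ is *totally monotone* if $B(x,y')<B(x,y)$ implies $B(x',y')<B(x',y)$ whenever $x<x'$ and $y<y'$. Its leftmost row minima move weakly to the right. Given constant-time access to the entries, they can be found in time linear in the number of rows plus columns [1].

**Lemma 2.** *The same conclusions hold for a partially defined matrix under two conditions. First, the defined entries of each nonempty row form a known interval, both ends of which move weakly to the right from one such row to the next. Second, $B(x,y)+B(x',y')\le B(x,y')+B(x',y)$ for $x<x'$ and $y<y'$ whenever all four entries are defined.*

**Proof.** Delete the empty rows. To the right of each interval insert one common value larger than all defined entries. To its left insert still larger values, strictly decreasing from left to right. For $y<y'$, we now have $B(x,y')<B(x,y)$ exactly when $y$ lies to the left of the interval of row $x$, or both entries are original and satisfy this inequality. Suppose this happens, and consider a later row $x'$. Either $y$ lies to the left of its interval, or all four entries are original. In both cases $B(x',y')<B(x',y)$. □

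The next lemma is the path exchange of [2], in the form given in [13].

**Lemma 3.** *Let $a\le a'<b'\le b$, $1\le q\le q'$ and $0\le e\le q'-q$. From an $a$–$b$ path with $q$ arcs and an $a'$–$b'$ path with $q'$ arcs, one can construct in $O(q')$ time an $a'$–$b$ path with $q+e$ arcs and an $a$–$b'$ path with $q'-e$ arcs, without increasing the total length.*

**Proof.** Let the paths be $x_0,\dots,x_q$ and $y_0,\dots,y_{q'}$. Take the least $t\ge1$ with $x_t\ge y_{t+e}$. It exists because $x_q=b$. Then $x_{t-1}\le y_{t+e-1}<y_{t+e}\le x_t$. By (2), the paths $y_0,\dots,y_{t+e-1},x_t,\dots,x_q$ and $x_0,\dots,x_{t-1},y_{t+e},\dots,y_{q'}$ are as required. □

Let $D_q(a,b)$ be the least length of an $a$–$b$ path with exactly $q$ arcs. It is infinite if there is no such path, and $D_0(a,a)=0$. The *savings* of $[a,b]$ are

$$\delta_q(a,b)=D_q(a,b)-D_{q+1}(a,b),\qquad 1\le q<b-a.$$

Lemma 3, with equal endpoints, $q'=q+2$ and $e=1$, shows that they are nonincreasing in $q$.

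Call a path *$\lambda$-optimal* if it minimizes its length plus $\lambda$ times its number of arcs, among all paths with the same ends. Its subpaths are then also $\lambda$-optimal. Call $\lambda$ *regular* if it is not a saving of any interval. For regular $\lambda$ and $a<b$, every $\lambda$-optimal $a$–$b$ path has

$$\ell_\lambda(a,b)=1+|\{q:\delta_q(a,b)>\lambda\}|$$

arcs. We put $\ell_\lambda(a,a)=0$. The two assertions of the following lemma appear in [13, Lemma 3.4] and [6, Lemma 4.6].

**Lemma 4.** *For regular $\lambda$, the number $\ell_\lambda(a,b)$ does not decrease when $[a,b]$ is enlarged. Moreover, for $a\le z\le b$,*

$$|\ell_\lambda(a,b)-\ell_\lambda(a,z)-\ell_\lambda(z,b)|\le1 .$$

**Proof.** It suffices to move one end at a time. Suppose that $[a',b']\subseteq[a,b]$ and $q'=\ell_\lambda(a',b')>q=\ell_\lambda(a,b)$. Apply Lemma 3 to two $\lambda$-optimal paths, with $e=q'-q$ if $a'=a$, and with $e=0$ if $b'=b$. The new paths join the same pairs of nodes and have the same total number of arcs, so both are $\lambda$-optimal. But the new $a$–$b$ path has $q'$ arcs, a contradiction.

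Now let $x_0,\dots,x_q$ be a $\lambda$-optimal $a$–$b$ path. If it visits $z$, the difference in question is zero. If $x_{t-1}<z<x_t$, monotonicity gives $t-1\le\ell_\lambda(a,z)\le t$ and $q-t\le\ell_\lambda(z,b)\le q-t+1$. □

Our first goal is to compute the price

$$\lambda^*=\max\{0,\delta_p(0,N)\}.$$

The path $P^*$ is $\lambda^*$-optimal. Indeed, if $\delta_p(0,N)>0$ it has $p+1$ arcs, and otherwise it is an unconstrained shortest path. Also, $\lambda^*\le w(0,N)<NM$.

We maintain a nonempty open *range* $\Lambda=(\alpha,\beta)$ with $\alpha\le\lambda^*\le\beta$. Let $\ell^-$ denote $\ell_\lambda$ for $\lambda$ just below $\beta$, and let $\ell^+$ denote $\ell_\lambda$ for $\lambda$ just above $\alpha$. Lemma 4 applies to both.

Call $q$ *active* for $[a,b]$ if $\ell^-(a,b)\le q\le\ell^+(a,b)$. Since the savings are nonincreasing, this means that the shortest $a$–$b$ paths with $q$ arcs are $\lambda$-optimal for some $\lambda\in\Lambda$. Moreover, $\ell^-(a,b)$ is the largest minimizer of $D_q(a,b)+\beta q$, and $\ell^+(a,b)$ is the smallest minimizer of $D_q(a,b)+\alpha q$. Consequently, if numbers $E_q\ge D_q(a,b)$ satisfy $E_q=D_q(a,b)$ for all active $q$, then

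$$\ell^-(a,b)=\max\,\operatorname*{argmin}_q\,(E_q+\beta q),\qquad \ell^+(a,b)=\min\,\operatorname*{argmin}_q\,(E_q+\alpha q).\tag{3}$$

The number of savings of $[a,b]$ in $\Lambda$, counted with multiplicity, is $\sigma(a,b)=\ell^+(a,b)-\ell^-(a,b)$. By Lemma 4,

$$|\sigma(a,b)-\sigma(a,z)-\sigma(z,b)|\le2\qquad(a\le z\le b).\tag{4}$$

Consider a segment $[a,b]$ with $a<b$ and $\sigma(a,b)\le9$. By (4),

$$\sigma(a,y)\le11\quad\text{and}\quad\sigma(y,b)\le11\qquad(a\le y\le b).\tag{5}$$

Define its *head* and *tail* by

$$H=\{y\in[a,b]:\ell^-(a,y)\le1\},\qquad T=\{x\in[a,b]:\ell^-(x,b)\le1\}.$$

They are an initial and a final interval of $[a,b]$, each with at least two nodes, and they may overlap. The *record* of the segment for $\Lambda$ consists of $H$, $T$ and the values $D_q(y,x)$ for all $y\in H$ and $x\in T$ with $y\le x$, and all $q$ active for $[y,x]$. For such a pair, Lemma 4 gives

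$$\ell^-(a,b)-4\le\ell^-(y,x)\le\ell^+(y,x)\le\ell^-(a,b)+9 .$$

Thus at most 14 values of $q$ occur in a record.

When the range shrinks, $\ell^-$ can only increase and $\ell^+$ can only decrease. Heads, tails and sets of active numbers can therefore only shrink, and we never update an old record. Since the record includes the pair $(a,b)$, it gives in constant time the current $\ell^-(a,b)$ and the savings of $[a,b]$ in the current range.

The *width* of two adjacent segments is the sum of the cardinalities of the two heads and two tails in their records. The cost of merging them depends only on this width, however long they are.

**Lemma 5.** *Suppose that $[a,z]$ and $[z,b]$ have records for ranges containing $\Lambda$, that their width is $s$, and that $\sigma(a,z)+\sigma(z,b)\le7$ for $\Lambda$. Then $\sigma(a,b)\le9$, and the record of $[a,b]$ for $\Lambda$ can be computed in $O(s^2)$ time.*

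**Proof.** The first claim follows from (4). Let $H_1,T_1$ and $H_2,T_2$ be the recorded heads and tails. By monotonicity,

$$H\cap[a,z]\subseteq H_1,\quad H\cap[z,b]\subseteq H_2,\quad T\cap[a,z]\subseteq T_1,\quad T\cap[z,b]\subseteq T_2 .$$

In particular, $|H|\le s$. A node $y\ge a+2$ of the segment belongs to $H$ exactly when

$$\delta_1(a,y)=w(a,y)-\min_{a<j<y}\{w(a,j)+w(j,y)\}<\beta .$$

We can therefore find $H$ in $O(s^2)$ time by applying Lemma 1 to $[a,\min\{b,a+s\}]$. We find $T$ in the same way, and we also tabulate $w$ on the interval $T_1\cup H_2$.

Let $y\in H$ and $x\in T$ with $y\le x$. If $x\le z$ or $y\ge z$, one of the old records contains the required values, and (3) identifies them. Suppose that $y<z<x$, so that $y\in H_1$ and $x\in T_2$. Define

$$E_q(y,x)=\min\{D_{q_1}(y,j)+w(j,k)+D_{q_2}(k,x)\}.\tag{6}$$

Here $q_1+q_2+1=q$, $j\in T_1$ and $k\in H_2\setminus\{z\}$, and both $D$-values must occur in the old records. Clearly $E_q(y,x)\ge D_q(y,x)$.

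If $q$ is active, a shortest $y$–$x$ path with $q$ arcs is $\lambda$-optimal for some $\lambda\in\Lambda$. Its arc $(j,k)$ with $j\le z<k$ then has $\ell^-(j,k)=1$, whence $j\in T_1$ and $k\in H_2$. The subpaths before and after this arc have active numbers of arcs, so their lengths are recorded. Thus $E_q(y,x)=D_q(y,x)$ for active $q$. By (3), it suffices to evaluate (6).

Fix $y$, $q_1$ and $q_2$. There are $O(s)$ choices, and we skip those for which no $D_{q_1}(y,j)$ is recorded. By (2) and Lemma 2, all the numbers

$$A(k)=\min_j\{D_{q_1}(y,j)+w(j,k)\}$$

can be found in $O(s)$ time. We then need the row minima of $B(x,k)=A(k)+D_{q_2}(k,x)$. This entry is defined when $k\le x$ and

$$\ell_2^-(k,x)\le q_2\le\ell_2^+(k,x),$$

where $\ell_2^\pm$ refer to the range of the second record.

We check the conditions of Lemma 2. By monotonicity, the defined entries of a row form an interval. Suppose that $B(x,k')$ and $B(x',k)$ are defined, with $x<x'$ and $k<k'$. Each of $[k,x]$ and $[k',x']$ contains $[k',x]$ and is contained in $[k,x']$, so $B(x,k)$ and $B(x',k')$ are defined too. Hence the ends of the intervals move weakly to the right. The inequality for the four entries is Lemma 3 with $q=q'=q_2$ and $e=0$.

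The intervals do not depend on $y$ and are found by one scan of the second record. Each choice of $y,q_1,q_2$ therefore takes $O(s)$ time. □

We can now describe the search for $\lambda^*$. Compressing those parts of a path in which few candidate values remain is an idea familiar from Frederickson [7]. Here we must also postpone the merging of wide pairs.

Start with $\Lambda=(0,NM)$ and the $N$ segments $[j,j+1]$, whose records are trivial. A round with $r$ segments has two steps.

*Step 1.* Let $L$ be the sum of $\ell^-$ over the segments, and let $\theta_1\ge\dots\ge\theta_\nu$ be all their savings in $\Lambda$. Put $\theta_u=\beta$ for $u\le0$ and $\theta_u=\alpha$ for $u>\nu$. Replace $\alpha$ by $\theta_{p+r-L}$ and $\beta$ by $\theta_{p-r+2-L}$. If these two values coincide, return their common value.

*Step 2.* Form $\lfloor r/2\rfloor$ disjoint pairs of adjacent segments. Call a pair *eligible* if its two segments together have at most 7 savings in the new range. Merge the half of the eligible pairs, rounded up, that have the smallest widths.

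Since $\nu\le9r$, linear-time selection [4] carries out a round in $O(r)$ time, apart from the merges.

**Lemma 6.** *The search maintains $\alpha\le\lambda^*\le\beta$ and returns $\lambda^*$. In every execution of Step 2, more than $r/6$ pairs are eligible.*

**Proof.** Let $\lambda$ be a regular point of the old range. Then $\lambda<\lambda^*$ if $\ell_\lambda(0,N)\ge p+1$, and $\lambda>\lambda^*$ otherwise. Let $\nu(\lambda)$ count the values $\theta_1,\dots,\theta_\nu$ that exceed $\lambda$. Applying Lemma 4 at the $r-1$ segment boundaries gives

$$|\ell_\lambda(0,N)-L-\nu(\lambda)|\le r-1 .$$

If $\lambda<\theta_{p+r-L}$, then $\nu(\lambda)\ge p+r-L$, and so $\lambda<\lambda^*$. If $\lambda>\theta_{p-r+2-L}$, then $\nu(\lambda)\le p-r+1-L$, and so $\lambda>\lambda^*$. Regular points are dense, so the invariant is preserved. For $r=1$ the two indices coincide and the search stops.

If Step 2 is reached, at most $2r-3<4\lfloor r/2\rfloor$ savings lie in the new range. Fewer than half of the pairs can have 8 or more of them, and $\lfloor r/2\rfloor\ge r/3$. □

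Each full round thus reduces $r$ to less than $11r/12$. To bound the cost of the merges, we relate the widths to $P^*$. Call an arc *tight* if it is by itself a $\lambda^*$-optimal path.

**Lemma 7.** *At most two nodes of $P^*$ lie strictly between the ends of a tight arc.*

**Proof.** Suppose that $(a,b)$ is tight and $a<x<y<z<b$, with $x,y,z$ consecutive on $P^*$. The $\lambda^*$-optimality of $P^*$ and of the arc gives

$$w(x,y)+w(y,z)+\lambda^*\le w(x,z),\qquad w(a,b)\le w(a,y)+w(y,b)+\lambda^* .$$

The strict form of (2) gives

$$w(a,y)+w(x,b)<w(a,b)+w(x,y),\qquad w(x,z)+w(y,b)<w(x,b)+w(y,z).$$

The sum of these four inequalities is $0<0$. □

**Lemma 8.** *The search takes $O(G)$ time.*

**Proof.** The initialization and the last round take $O(n)$ time. Consider any other round, with $r$ segments, and let $s$ be the largest width of a pair merged in it. The round takes $O(rs^2)$ time.

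By Lemma 6 and the choice made in Step 2, more than $r/12$ pairs have width at least $s$. Each of them has a recorded head or tail with at least $s/4$ nodes. Having at least two nodes, it is an interval $[x,y]$ with $y-x\ge s/8$.

For the range of that record, (5) gives $\ell^+(x,y)\le12$. The closure of that range contains $\lambda^*$, so some $\lambda^*$-optimal $x$–$y$ path has at most 12 arcs. These arcs are tight. By Lemma 7, the nodes of this path and of $P^*$ cut $[x,y]$ into at most 36 intervals, each lying in one gap of $P^*$. The ends of one such interval differ by at least $\lceil s/288\rceil$.

Let $h$ be the largest power of 2 not exceeding $\lceil s/288\rceil$. The intervals obtained from different pairs have disjoint interiors. Hence

$$r\le12\sum_t\lfloor g_t/h\rfloor ,$$

and the round takes $O(rh^2)$ time. Since $r$ decreases geometrically, the values of $r$ in all rounds with the same $h$ add up to at most $144\sum_t\lfloor g_t/h\rfloor$. Summing over $h=1,2,4,\dots$, the total time is at most a constant multiple of

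$$\sum_h h^2\sum_t\lfloor g_t/h\rfloor\le\sum_t g_t\sum_{h\le g_t}h\le2\sum_t g_t^2=2G.\qquad\square$$

It remains to recover the facilities. We use the recursion

$$F(0)=0,\qquad F(k)=\min_{j<k}\{F(j)+w(j,k)+\lambda^*\},\tag{7}$$

with a planning horizon argument in the manner of Wagner and Whitin [12]. Let $\pi(k)$ be the largest minimizer in (7), and put $\pi(0)=0$. For $j<\pi(k)$, the node $\pi(k)$ is at least as good as $j$ for $k$. By (2), it is then strictly better than $j$ for $k+1$. Thus $\pi$ is nondecreasing, and step $k$, which computes $F(k+1)$, needs to scan only the $d_k=k+1-\pi(k)$ nodes of $[\pi(k),k]$.

The arc $(\pi(k),k)$ is tight. Hence, for $j_t<k\le j_{t+1}$, Lemma 7 gives

$$d_k\le\Gamma_t:=g_{t-2}+g_{t-1}+g_t+1,$$

where $g_{-2}=g_{-1}=0$. The scans for these values of $k$ take $O(\Gamma_t^2)$ time.

The arc lengths come from Lemma 1. Whenever $k+1$ lies beyond the current table, we tabulate $[\pi(k),\min\{N,k+d_k\}]$. This takes $O(d_k^2)$ time, and no new table is needed before step $k+d_k$. The values $d_k$ of the tables built for $j_t<k\le j_{t+1}$ therefore add up to at most $g_t+\Gamma_t$, and these tables also take $O(\Gamma_t^2)$ time. Since $\sum_t\Gamma_t^2=O(G)$, we solve (7) in $O(G)$ time.

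The scans see every minimizer. Breaking ties by the number of arcs, we obtain $\lambda^*$-optimal $0$–$N$ paths with the fewest and the most arcs, say $q^-$ and $q^+$. The path $P^*$ shows that $q^-\le p+1$. Lemma 3, applied to the two paths, now yields a $\lambda^*$-optimal path with $\min\{p+1,q^+\}$ arcs. It has at least as many arcs as $P^*$, and $\lambda^*\ge0$, so it is no longer than $P^*$. We have proved the following.

**Theorem 1.** *Given constant-time access to the costs, the $p$-facility location problem with cost structure (1) and a finite optimum can be solved deterministically in $O(G)$ time, without prior knowledge of $G$.*

This bound is best possible wherever the optimal facilities lie.

**Theorem 2.** *For every nonempty $S\subseteq\{1,\dots,n\}$ with $|S|\le p$, there is an instance whose only optimal set is $S$ and which has the following property. Any algorithm that reads costs one at a time, and lists an optimal set with probability at least $2/3$ on every instance of the model, takes $\Omega(G(S))$ expected time on it.*

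**Proof.** Partition the sites into blocks of consecutive indices, each containing one element of $S$, and let $n_B$ be the size of block $B$. A gap is no larger than the total size of the one or two blocks containing its ends. Hence $G(S)\le4\sum_B n_B^2$.

Put $c_{ij}=2|i-j|$ if $i$ and $j$ are in the same block, and $c_{ij}=\infty$ otherwise. For $j\in B$, choose $f_j$ so that $f_j+\sum_{i\in B}c_{ij}$ equals $3n^2$ if $j\in S$, and $3n^2+1$ otherwise. Every block needs a facility. Since $f_j>2n^2$, two facilities in a block are more expensive than one. Thus $S$ is the only optimal set.

Take $i\ne j$ in the same block, with $j\notin S$, and lower the single entry $c_{ij}$ by 2. Condition (1) still holds, and $S$ is no longer optimal. The algorithm returns $S$ with probability at least $2/3$ before the change and at most $1/3$ after it. It must therefore read $c_{ij}$ on the original instance with probability at least $1/3$. There are $\sum_B(n_B-1)^2$ such entries, and listing $S$ takes one step per block. The result follows from $(n_B-1)^2+1\ge n_B^2/2$. □

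**Remarks**

1. Suppose that in some optimal solution, with every customer assigned to a neighboring open site, no facility serves more than $u$ customers. Then $g_t\le2u+1$, and the running time is $O(nu)$. For $u=O(n/p)$ this is $O(n^2/p)$, and for bounded $u$ it is $O(n)$.
2. Once (2) is known, the algorithm uses the location structure only in Lemma 1. It therefore also finds a shortest path with at most a given number of arcs in any Monge graph with constant-time arc lengths. The time is $O(\sum(k-j)^2)$, summed over the arcs $(j,k)$ of an optimal path. This is below the $O(n\log n)$ bound of [6] when every such arc has $k-j=o(\log n)$.

## 4. Special cases

We now give two cases with bounds that depend on the input alone. The first is the *sparse* model, in which only $Z$ of the service costs are finite. A customer $i$ with $j_t<i<j_{t+1}$ is served at finite cost from one end of this gap. By (1), row $i$ has at least $1+\min\{i-j_t,\,j_{t+1}-i\}$ finite entries. Therefore

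$$Z\ge n+\sum_t\lfloor g_t^2/4\rfloor,$$

which gives $G\le4Z$. Theorem 1 thus solves the sparse model in $O(Z)$ time for every $p$. For example, suppose that in the lot-sizing application neither stock nor backlog may be carried for more than $u\ge1$ periods. The time is then $O(nu)$, whatever the limit on the number of setups.

The second case is the *piecewise linear* model. Each row is given as an ordered list of pieces. A piece is an interval of indices $j$ on which $c_{ij}$ is either infinite or an affine function of $v_j$. Let row $i$ have $m_i$ pieces, let $m=\sum_i m_i$, and let $n_0$ be the number of rows that have a nonconstant piece. We assume that $n\ge2$.

Put $\mu_i=m_i+\log n$ for these $n_0$ rows, $\mu_i=m_i$ for the others, and $\mu_0=\mu_N=1$. For an interval $J$ of nodes, let $\mu(J)=\sum_{i\in J}\mu_i$. As in Chen and Xu [5], we evaluate arc lengths in batches. For $J=[0,N]$, the next lemma corresponds to one stage of their dynamic program.

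**Lemma 9.** *Let $X,Y\subseteq J$, and let numbers $A(x)$, $x\in X$, be given. The values $\min\{A(x)+w(x,y):x\in X,\ x<y\}$, with minimizers, can be found for all $y\in Y$ in $O(\mu(J)\log n)$ time.*

**Proof.** By (2) and Lemma 2, the leftmost minimizer is nondecreasing in $y$. Discard the nodes $y$ that have no candidate, solve for the middle remaining node, and recurse on both sides. There are $O(\log n)$ levels. The arcs examined on one level form a sequence $(x_u,y_u)$ of $O(|J|)$ pairs that is nondecreasing in both coordinates. It suffices to evaluate such a sequence in $O(\mu(J))$ time.

For each $j\in J$, tabulate the first $u$ with $x_u\ge j$ and the first $u$ with $y_u\ge j$. A customer $i\in J$ contributes to those $u$ for which $x_u<i<y_u$, and these form an interval. Using the tables, split this interval in $O(m_i)$ time into $O(m_i)$ parts, on each of which $x_u$ stays in one piece of row $i$ and so does $y_u$.

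By (1), $c_{ix_u}-c_{iy_u}$ is nonincreasing on the whole interval. We locate its change of sign by scanning the ends of the parts and making at most one binary search inside a part. No search is needed if all pieces are constant.

The contribution of customer $i$ is now an affine function of $v_{x_u}$ and $v_{y_u}$ whose three coefficients change $O(m_i)$ times as $u$ increases. We add these changes into three arrays indexed by $u$. Prefix sums then give the total service cost of every arc in the sequence. □

**Theorem 3.** *If the costs satisfy (1), are given by $m$ pieces as above, and the optimum is finite, then the problem can be solved deterministically in $O((m+n_0\log n)\log^2 n)$ time, for every $p$.*

**Proof.** We run the search of Section 3 with different records. The record of $[a,b]$ now holds, for each active $q$, one shortest $a$–$b$ path with $q$ arcs and its length. In Step 2 we merge all eligible pairs. Lemma 6 still applies, so there are $O(\log n)$ rounds.

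To merge $[a,z]$ and $[z,b]$, concatenate their recorded paths with $\ell^-(a,z)$ and $\ell^-(z,b)$ arcs into a path $x_0,\dots,x_K$. Both parts are $\lambda$-optimal for $\lambda$ just below $\beta$. Hence Lemma 4 gives

$$|\ell^-(a,x_t)-t|\le1\qquad(0\le t\le K).$$

Put $x_t=a$ for $t<0$ and $x_t=b$ for $t>K$.

Let $q$ be active for $[a,b]$, and let $y_0,\dots,y_q$ be a shortest $a$–$b$ path with $q$ arcs. Since $\sigma(a,b)\le9$, we have $q\le K+10$. The number $t$ is active for $[a,y_t]$, so (5) gives $t-11\le\ell^-(a,y_t)\le t$. Monotonicity of $\ell^-$ now implies

$$x_{t-13}\le y_t\le x_{t+2}.$$

We therefore run the usual recursion on the number of arcs, for $t=1,\dots,K+10$, with the $t$th node restricted to $[x_{t-13},x_{t+2}]$. Its values at $b$ are upper bounds on $D_t(a,b)$ and are exact for active $t$. Hence (3) and backtracking give the new record.

Stage $t$ is one application of Lemma 9 to $J=[x_{t-14},x_{t+2}]$, and each node lies in a bounded number of these intervals. The merge takes $O(\mu([a,b])\log n)$ time. A round therefore takes $O((m+n_0\log n)\log n)$ time.

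Finally, we solve (7) by bisecting the nodes. We solve the left half recursively, account for all arcs from the left half to the right half by Lemma 9, and then solve the right half recursively. Each of the $O(\log n)$ levels has the same time bound as a round. We do this for the prices $\lambda^*+\eta'$ and $\lambda^*-\eta'$, where $\eta'>0$ is a further symbolic quantity, infinitesimal relative to $\eta$. This gives $\lambda^*$-optimal paths with the fewest and the most arcs, and Lemma 3 completes the solution as before. □

Chen and Xu [5] choose $p$ real points for $n_0$ piecewise linear unimodal functions with $m$ breakpoints, counting one minimizer of each function. Their bound is

$$O\Big((m+n_0\log n_0)\log m\cdot\min\Big\{p,\ \log m\sqrt{p\log m},\ \log m\cdot2^{O(\sqrt{\log p\,\log\log m})}\Big\}\Big).$$

For continuous functions, some optimal solution uses only breakpoints. Indeed, the total cost of the customers assigned to one facility is affine between consecutive breakpoints, and it does not decrease as the facility moves outward beyond the extreme ones. Take the breakpoints, with multiplicity, as sites of zero fixed cost. Our proofs do not require the $v_j$ to be distinct. Attach each function, shifted to have minimum zero, to its own minimizer, and give the other sites zero rows.

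Since $n_0\log(m/n_0)=O(m)$, Theorem 3 then gives $O((m+n_0\log n_0)\log^2m)$ time. This replaces the minimum in the displayed bound by $\log m$, which is an improvement whenever $p/\log m\to\infty$.
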